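# Learning monomials by noisy gradient descent: a proof by the AM–GM inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that noisy gradient descent, with clipped population gradients, inverse-polynomial noise and polynomial resources, learns a random monomial of degree $k$ in $n$ variables if and only if $\min(k,n-k)$ is bounded. In that case one step is enough. The negative half uses only Bessel's inequality and the inequality of arithmetic and geometric means.

## 1. Introduction and definitions

This note reproves the theorem of Bamas [1, Theorem 1.1] on the monomials that a neural net can learn. For $s\subseteq[n]$ and $x\in\{-1,+1\}^n$, write

$$p_s(x)=\prod_{i\in s}x_i,\qquad \mathcal M_k=\{p_s : |s|=k\},\qquad N=|\mathcal M_k|=\binom nk .$$

Throughout, $X$ is a uniform input, $S$ is an independent uniform set of size $k$, and $\langle g,h\rangle=\mathbb E_X\, g(X)h(X)$. A net is chosen without knowledge of $S$, trained on the target $p_S$, and then asked to predict $p_S(X)$.

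**1.1. Definition.** A *neural net* consists of a differentiable activation $f:\mathbb R\to\mathbb R$ and a directed acyclic graph whose $m$ edges carry weights $w\in\mathbb R^m$. Its sources $v_0,v_1,\dots,v_n$ hold the values $1,x_1,\dots,x_n$. Every other vertex applies $f$ to the weighted sum of the values of its predecessors. All vertices lead to an output vertex, whose value is $\mathrm{eval}_w(x)$. The predicted label is $h_w(x)=\operatorname{sign}(\mathrm{eval}_w(x))$, with $\operatorname{sign}0=1$.

**1.2. Definition.** Fix a differentiable loss $L$, initial weights $W^0=w^0$, and numbers $\gamma,A,\sigma>0$. *Noisy gradient descent* on the target $p_s$ is the process

$$W^{t}=W^{t-1}-\gamma\,\mathbb E_X\big[\nabla_w L(\mathrm{eval}_{W^{t-1}}(X),p_s(X))\big]_A+Z^t,\qquad t=1,\dots,T.$$

Here $[\,\cdot\,]_A$ clips each coordinate to $[-A,A]$, and the $Z^t\sim\mathcal N(0,\sigma^2I_m)$ are independent. The *accuracy* is $\mathbb P(h_{W^T}(X)=p_S(X))$ when the target is $p_S$.

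We call $\mathcal M_k$ *learnable* if accuracy $1/2+\Omega(1)$ can be reached with $m,T,\gamma,A,1/\sigma$ and the initial weights all bounded by a polynomial in $n$. We abbreviate

$$K=\frac{Tm\gamma^2A^2}{\sigma^2}.$$

In [1], the negative half of the theorem is obtained by citing a lower bound of Abbe and Sandon [2]. The conditions on noise and clipping, implicit in [1], are those that this lower bound requires. The theorem is stated under them in [3, Corollary 2], and Section 3 shows that it is false without noise.

The condition "$k$ is constant" in [1] also needs one correction, since $\mathcal M_n$ has a single element and is learnable. The statement below covers every $k$. For $k\le n/2$ its condition is exactly that $k$ be bounded.

**Theorem 1.1.** *Let $0\le k=k(n)\le n$. The class $\mathcal M_k$ is learnable in the sense of Definition 1.2 if and only if $\min(k,n-k)$ is bounded. In that case it is learnable in one step, with accuracy $1-o(1)$. Moreover, for every net and all values of the parameters,*

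$$\text{accuracy}\ \le\ \frac12+\frac1{\sqrt N}+\frac K{2N}.\tag{1}$$

*Proof.* **The negative half.** The monomials are orthonormal, so Bessel's inequality gives

$$\mathbb E_S\langle g,p_S\rangle^2\le \frac{\|g\|_\infty^2}{N}\qquad\text{for every } g:\{-1,+1\}^n\to\mathbb R.\tag{2}$$

Let $\mu_s(w)$ be the result of one noiseless step from $w$ on the target $p_s$, and put $\mu(w)=\mathbb E_S\,\mu_S(w)$. Fix $w$ and an edge $e$. A label $y$ takes only the values $\pm1$, so the clipped derivative in $w_e$ at the example $(x,y)$ can be written $a(x)+y\,b(x)$, with $|b|\le A$. Coordinate $e$ of $\mu_s(w)$ is therefore a constant minus $\gamma\langle b,p_s\rangle$. By (2), its variance over $S$ is at most $\gamma^2A^2/N$. Summing over the edges gives, for all $v,w\in\mathbb R^m$,

$$\mathbb E_S\|v-\mu_S(w)\|^2\le\|v-\mu(w)\|^2+\frac{m\gamma^2A^2}{N}.\tag{3}$$

On the target $p_s$, the trajectory $(W^1,\dots,W^T)$ has density

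$$\rho_s(w^1,\dots,w^T)=(2\pi\sigma^2)^{-mT/2}\exp\Big(-\frac1{2\sigma^2}\sum_{t=1}^T\|w^t-\mu_s(w^{t-1})\|^2\Big).$$

Define $\rho$ by the same formula with $\mu$ in place of $\mu_s$. It too has integral $1$, as one sees by integrating out $w^T,\dots,w^1$ in that order. Let $c_s=\langle h_{w^T},p_s\rangle\in[-1,1]$. At each fixed point $(w^1,\dots,w^T)$, inequalities (3) and (2) give respectively

$$\mathbb E_S\log\rho_S\ge\log\rho-\frac K{2N},\qquad \mathbb E_S|c_S|\le\frac1{\sqrt N}.\tag{4}$$

The functions $h_{w^T}$ and $p_s$ agree on a fraction $(1+c_s)/2$ of the inputs. The accuracy is thus $1/2+\varepsilon$, where $\varepsilon=\frac12\mathbb E_S\int\rho_Sc_S$. We have $1-c/2\ge e^{-|c|}$ on $[-1,1]$, because the convex function $e^{-u}$ is at most $1-u/2$ at $u=0$ and $u=1$. Using this, then the AM–GM inequality, then (4), we get

$$
\begin{aligned}
1-\varepsilon=\int\mathbb E_S\Big[\rho_S\Big(1-\frac{c_S}2\Big)\Big]
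&\ge\int\mathbb E_S\exp\big(\log\rho_S-|c_S|\big)\\
&\ge\int\exp\big(\mathbb E_S\log\rho_S-\mathbb E_S|c_S|\big)\\
&\ge\exp\Big(-\frac K{2N}-\frac1{\sqrt N}\Big)\int\rho\ \ge\ 1-\frac K{2N}-\frac1{\sqrt N}.
\end{aligned}
$$

This proves (1). If $\min(k,n-k)$ is unbounded, pass to a subsequence on which it tends to infinity. For each fixed $d$ we eventually have $N\ge\binom nd$, so $N$ outgrows every polynomial. Since $K$ is polynomially bounded, (1) rules out learnability.

**The positive half.** As in [1], we use one hidden vertex for each monomial. The activation is the continuously differentiable function defined by

$$f(u)=\sin\pi u\ \text{ on }[-\tfrac12,\tfrac12],\qquad f(u)=1\ \text{ on }[\tfrac12,\tfrac32],\qquad f(u+2)=-f(u).$$

It satisfies $f(0)=0$, $f'(0)=\pi$, and

$$f(1-2j+\eta)=(-1)^j\qquad\text{for } j\in\mathbb Z,\ |\eta|\le\tfrac12.\tag{5}$$

For each set $r$ of size $k$, the hidden vertex $r$ has weight $1-k$ from $v_0$, weight $1$ from each $v_i$ with $i\in r$, and weight $0$ from the other inputs. Its edge to the output has weight $\theta_r=0$. There are $m=(n+2)N$ edges, a polynomial number when $\min(k,n-k)$ is bounded. If $x_i=-1$ for exactly $j$ indices $i\in r$, then vertex $r$ receives $1-2j$ and outputs $(-1)^j=p_r(x)$.

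Take $L(z,y)=(z-y)^2$, $A=2\pi$, $\gamma=1/(2\pi)$ and $\sigma=1/(nm)$. At the example $(x,p_s(x))$, the derivative of the loss in $\theta_r$ is $-2\pi p_r(x)p_s(x)$. The other derivatives vanish because every $\theta_r$ is zero. Nothing is clipped, so the noiseless step leaves the first layer unchanged and sets

$$\theta_r=\langle p_r,p_s\rangle=\mathbf 1_{\{r=s\}}.$$

Now add the noise, and suppose that $\|Z^1\|_1\le1/2$. The sum entering each hidden vertex moves by at most $1/2$, so by (5) vertex $r$ still outputs $p_r(x)$. The sum entering the output vertex is then within $1/2$ of $p_s(x)$. By (5) again, $\mathrm{eval}_{W^1}(x)=p_s(x)$ for every $x$. Finally, Markov's inequality gives $\mathbb P(\|Z^1\|_1>1/2)\le2m\sigma=2/n$, so the accuracy is at least $1-2/n$. $\square$

*Remarks.* The positive half works for any smaller noise, including zero noise and, for large $n$, the variance $2^{-n}$ used in the later constructions of [1]. It gives exact outputs, so the theorem also holds if success means $\mathrm{eval}_{W^T}(X)=p_S(X)$ without taking a sign. The negative half needs no bound on the weights. By conditioning, it also covers any random initialization independent of $S$.

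**1.3. A more general negative result.** The same argument gives a bound of the kind that [1] uses as a black box. Let $X$ have any distribution on $\{-1,+1\}^n$. Let the target $F$ be any random $\pm1$-valued function independent of $X$, and let $F'$ be an independent copy of $F$. The *cross-predictability* of [2] is $\mathrm{Pred}=\mathbb E_{F,F'}\langle F,F'\rangle^2$.

**Theorem 1.2.** *The noisy, clipped gradient descent of Definition 1.2, run on the target $F$, has accuracy at most*

$$\frac12+\mathrm{Pred}^{1/4}+\frac K2\,\mathrm{Pred}^{1/2}.$$

*Proof.* Let $X'$ be an independent copy of $X$, and put $q(x,x')=\mathbb E_F\,F(x)F(x')$. Expanding the square shows that $\mathbb E\,q(X,X')^2=\mathrm{Pred}$. By Cauchy–Schwarz,

$$\mathbb E_F\langle g,F\rangle^2=\mathbb E\big[g(X)g(X')\,q(X,X')\big]\le\|g\|_\infty^2\,\mathrm{Pred}^{1/2}.$$

This is (2) with $\mathrm{Pred}^{1/2}$ in place of $1/N$. The proof of (1) used no other property of the distributions of the input and the target. $\square$

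## 2. Comparison with earlier proofs

Abbe and Sandon [2, 3] compare training on the true labels with training on random labels, and bound the total variation distance between the outcomes. In our notation, their bound on the advantage over $1/2$ is $\sqrt{TK}\,\mathrm{Pred}^{1/4}$ [3, Theorem 3 and Corollary 1], with the exponent improved to $1/2$ for parities. Provided $TK\ge1$, the advantage allowed by Theorem 1.2 tends to zero whenever $\sqrt{TK}\,\mathrm{Pred}^{1/4}$ does.

The simplest earlier proof for Gaussian noise that we know is that of Abbe and Boix-Adserà [4, Theorem 3.1], on which the recent treatment [5] is based. It concerns the square loss and allows real-valued targets. It has three stages:

1. Bound the relative entropy between a reference trajectory and the true one, using the chain rule and the formula for Gaussians.
2. Pass to total variation by Pinsker's inequality.
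3. Show separately that the reference trajectory fails to learn, and transfer the failure.

The proof above replaces these stages by one application of AM–GM. Centring at the average update removes the cross term in (3), so the estimates (4) hold at every single trajectory. No conditioning on the past, coupling, or comparison between divergences is needed. Avoiding Pinsker's inequality also avoids a square root: the term of order $K/N$ in (1) corresponds to one of order $\sqrt{K/N}$ in that argument.

Several ingredients are borrowed.

- Orthogonality as an obstacle to learning parities goes back to Kearns [6]. The gradient variance bound behind (3) is due to Shalev-Shwartz, Shamir and Shammah [7], with a version for arbitrary losses in [2]. The splitting $a+yb$ is standard for statistical queries [8].
- The integral of a geometric mean of densities is Matusita's affinity [9]. Bounding a Gaussian mixture from below by Jensen's inequality is a familiar device, used for instance in [10]. Our AM–GM step can also be read as an instance of the Gibbs variational inequality.
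- The architecture in the positive half comes from [1] and [2, Section 1.4.2]. Activations with flat pieces appear in [1, Claims 1.2 and 1.3], where they protect logic gates from noise. Here a periodic one, together with the bias $1-k$, handles the noise and removes the case analysis modulo $4$ in [1].
- The learnability of degrees $n-O(1)$ is already noted in [4].

## 3. Why noise is needed

**Claim 3.1.** *If $\sigma=0$ were allowed, then for every $k$ a single neuron, with an activation depending on $n$ and $k$, would learn $\mathcal M_k$ exactly in one step.*

*Proof.* Join the sources directly to the output, with weight $0$ from $v_0$ and weight $2^{-i}$ from $v_i$. The sums $u(x)=\sum_i2^{-i}x_i$ are at least $2^{1-n}$ apart. Choose distinct numbers $\alpha_s\in(0,2^{-n})$ for the sets $s$ of size $k$. All the points $u(x)$ and $u(x)+\alpha_s$ are then distinct, so Hermite interpolation gives a polynomial $f$ with

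$$f(u(x))=0,\qquad f'(u(x))=\sum_{|r|=k}\alpha_rp_r(x),\qquad f(u(x)+\alpha_s)=p_s(x).$$

Use the square loss with $\gamma=1/2$ and $A=2$, so that nothing is clipped. On the target $p_s$, the weight from $v_0$ becomes $\langle f'\circ u,p_s\rangle=\alpha_s$. The weight from $v_i$ changes by $\langle f'\circ u,x_ip_s\rangle$, which is zero because $x_ip_s$ is a monomial of degree $k\pm1$. The new output is $f(u(x)+\alpha_s)=p_s(x)$. $\square$

## References

[1] É. Bamas. Manuscript on learning monomials by gradient descent. École Polytechnique Fédérale de Lausanne.

[2] E. Abbe and C. Sandon. Provable limitations of deep learning. arXiv:1812.06369, 2018.

[3] E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

[4] E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS 2022. arXiv:2208.03113.

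[5] A. Pozdnyakov. On (not) learning the Möbius function. arXiv:2604.23427, 2026.

[6] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.

[7] S. Shalev-Shwartz, O. Shamir and S. Shammah. Failures of gradient-based deep learning. ICML 2017.

[8] N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *J. Mach. Learn. Res.* 2, 2002.

[9] K. Matusita. On the notion of affinity of several distributions and some of its applications. *Ann. Inst. Statist. Math.* 19, 181–192, 1967.

[10] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
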